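# Approximability of the Distance-based Bound on Strong Structural Controllability in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how well the distance-based bound on the dimension of the strong structurally controllable subspace can be approximated in connected undirected networks with $n$ nodes and $m$ leaders. The factor $\min(m,n/m)$ is easy to achieve. We show that, for every fixed $\varepsilon>0$, the factor $\min(m,n/m)^{1-\varepsilon}$ is NP-hard to achieve, even when the maximum degree is three. We then show that the worst-case ratio of the greedy algorithm of Shabbir, Abbas, Yazıcıoğlu, and Koutsoukos is exactly $2m-1$, so its stated guarantee of $m$ fails for every $m\ge2$. Finally, we give an approximation scheme that runs in near-linear time for any fixed accuracy and any fixed number of leaders. Under the Exponential Time Hypothesis, the best polynomial-time ratio therefore passes from $1+\varepsilon$ to more than $m^{1-\varepsilon}$ while $m$ is still polylogarithmic in $n$.

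## I. Introduction

The coupling weights of a network are often unknown even when its graph is known. The dimension of the *strong structurally controllable subspace (SSCS)* measures how much of the state a set of leaders can steer under the least favorable weights. A useful lower bound on this dimension is the length $\delta$ of a longest *pseudo-monotonically increasing (PMI)* sequence of distance-to-leaders vectors [2].

Shabbir, Abbas, Yazıcıoğlu, and Koutsoukos [1] gave two algorithms for $\delta$. Their dynamic program is exact and takes $O(m(n\log n+n^m))$ time. Their greedy algorithm takes $O(mn\log n)$ time and is stated to be a $\min(m,n/m)$-approximation [1, Prop. IV.1]. It is nearly optimal in their experiments, which suggests that a far better guarantee might be available. We show that the answer depends on the number of leaders.

*Contributions:* All results concern connected undirected networks, and $\varepsilon>0$ is an arbitrary small constant.

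1. Unless P = NP, no polynomial-time algorithm approximates $\delta$ within $\min(m,n/m)^{1-\varepsilon}$. This holds for maximum degree three and $m=\Theta(n^\mu)$, for each rational $\mu\in(0,1)$. Under the Exponential Time Hypothesis (ETH), the ratio $m^{1-\varepsilon}$ is already impossible with $(\log n)^{C}$ leaders, where $C$ depends on $\varepsilon$ (Theorem III.3).
2. The worst-case ratio of the greedy algorithm over networks with $m$ leaders is exactly $2m-1$ (Theorem IV.2). The factor $m$ is instead attained by a simpler rule (Fact II.1).
3. Given the distances, a PMI sequence of length at least $(1-\varepsilon)\delta$ can be found in $n(\log n)^{(m/\varepsilon)^{O(1)}}$ time (Theorem V.6). This is $n^{1+o(1)}$ for up to $(\log n)^{c}$ leaders, where $c>0$ is an absolute constant. Thus, the number of leaders in the ETH lower bound is optimal up to the exponent of the logarithm.

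### A. Related Work

Strong structural controllability goes back to [5], and its connection with zero forcing is developed in [6]. The distance-based bound of [2] is compared with the zero-forcing bound in [3] and applied to edge augmentation in [4]. A recent account appears in the survey [7]. To our knowledge, the algorithms of [1] carry the best published guarantees for computing it. Hardness of approximation is known for other controllability problems, such as the selection of a minimum input set [8].

Our lower bound starts from the hardness of independent set [9], [10]. The passage from independent sets to triangular submatrices (Lemma III.1) is a form of the graph product argument of Chalermsook, Laekhanukit, and Nanongkai [11] for semi-induced matchings. What we add is a realization of these matrices by distances in a graph of degree three, with sizes that make both $m$ and $n/m$ tight.

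Our approximation scheme works on the lattice underlying the dynamic program of [1]. It uses a standard variance argument to show that a path is nearly straight at most scales. Multiscale regularity of grid paths is also used by Mao and Rubinstein [12] for string alignment. We assemble partial solutions by chaining with range trees, as in [13]. The step specific to our problem is an exchange argument (Lemma V.3), which lets the algorithm refine its estimate of the optimal path without branching.

Section II fixes the notation. Section III proves the lower bounds, and Section IV analyzes the greedy algorithm. Section V gives the approximation scheme, and Section VI closes with open questions.

## II. Preliminaries

Throughout, $G=(V,E)$ is a simple connected undirected graph on $n$ nodes with leaders $V_\ell=\{\ell_1,\dots,\ell_m\}$, and $d(u,v)$ is the graph distance. Inequalities and minima of vectors are taken coordinatewise. We write $\Sigma x$ for the sum of the entries of $x$, and $x^+$ for $\max(x,0)$. Logarithms have base two.

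### A. Strong Structural Controllability

The state evolves as $\dot x=-Lx+Bu$. Here $L$ is the Laplacian of $G$ for some positive edge weights, and the $j$th column of $B$ is the indicator vector of $\ell_j$. The dimension of SSCS, $\gamma(G,V_\ell)$, is the least rank of $[B\;\,LB\;\cdots\;L^{n-1}B]$ over all such weights.

### B. Distance-based Lower Bound

The *distance-to-leaders vector* of a node $v$ is $D_v=(d(\ell_1,v),\dots,d(\ell_m,v))$.

**Definition** (*PMI sequence*). A sequence $\mathcal D_1,\dots,\mathcal D_t$ of such vectors is PMI if each $i$ has a coordinate $\pi(i)$ with
$$[\mathcal D_i]_{\pi(i)}<[\mathcal D_{i'}]_{\pi(i)}\qquad\text{for all } i'>i .$$
We say that the $i$th vector, or its node, *uses* coordinate $\pi(i)$.

Let $\delta=\delta(G,V_\ell)$ be the maximum length of a PMI sequence. Then $\delta\le\gamma(G,V_\ell)$ by [2]. An algorithm *approximates $\delta$ within $\rho$* if it outputs a number in $[\delta/\rho,\delta]$. Put $r_j=1+\max_v d(\ell_j,v)$.

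**Fact II.1.** *We have*
$$\max\big(m,\max_j r_j\big)\le\delta\le\min\Big(n,\sum_j r_j\Big).$$
*Consequently, a PMI sequence of length at least $\delta/\min(m,n/m)$ can be found in polynomial time.*

*Proof:* The leaders form a PMI sequence, and so do the nodes of any shortest path starting at a leader. For the upper bound, a PMI sequence repeats no node, and vectors using coordinate $j$ have distinct $j$th entries. The longest of the sequences just described therefore has the stated length. ∎

## III. Hardness of Approximating the Distance-based Bound

In this section, we show that the ratio in Fact II.1 is essentially optimal. We use the following theorem of Håstad [9], as derandomized by Zuckerman [10]. For each fixed $\beta\in(0,1/2)$, it is NP-hard to distinguish graphs on $h$ nodes with independence number at least $h^{1-\beta}$ from those with independence number at most $h^\beta$.

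**Definition** (*Triangular sequence*). In a binary matrix $F$, a sequence of row-column pairs $(x^1,y^1),\dots,(x^t,y^t)$ is triangular if $F(x^a,y^a)=1$ for all $a$, and $F(x^b,y^a)=0$ whenever $b>a$. The maximum length is denoted by $\operatorname{tri}(F)$.

Let $H$ be a graph with node set $U$, where $|U|=h$, and with independence number $\alpha$. Fix an integer $p\ge2$ and put $q=h^p$. For $x,y\in U^p$, set $F(x,y)=1$ if $x=y$ or if $x_iy_i$ is an edge of $H$ for some $i$. Set $F(x,y)=0$ otherwise.

**Lemma III.1** (cf. [11]). *We have $\alpha^p\le\operatorname{tri}(F)\le\alpha^p+ph$.*

*Proof:* If $S$ is independent, then $S^p$ indexes an identity submatrix. This gives the lower bound.

Now take a triangular sequence. The tuples in its diagonal pairs $(x,x)$ are distinct, and their $i$th entries form an independent set for every $i$. Hence there are at most $\alpha^p$ diagonal pairs. Label each other pair $(x,y)$ by $(i,x_i)$, where $x_iy_i$ is an edge. If pairs $a<b$ had the same label, then $F(x^b,y^a)=1$. So there are at most $ph$ other pairs. ∎

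**Lemma III.2.** *For fixed $p$, given $H$ and an integer $T\ge1$, one can construct in time polynomial in $q$ and $T$ a connected network of maximum degree three with $q$ leaders and $n_0+qT$ nodes, where $n_0=O(q\log q)$, such that*
$$T\operatorname{tri}(F)\le\delta\le n_0+T(\operatorname{tri}(F)+1).$$

*Proof:* We first build a graph with four layers. Layers 0 and 3 are copies of $U^p$, representing columns and rows, respectively. Layers 1 and 2 are copies of the disjoint union
$$(\{1,\dots,p\}\times U)\;\sqcup\;U^p\;\sqcup\;\{*\}.$$
Join each $z$ in layer 0 to $(1,z_1),\dots,(p,z_p)$, $z$, and $*$ in layer 1. Join layer 3 to layer 2 by the same rule. Between layers 1 and 2, join $z$ to $z$, join $*$ to $*$, and join $(i,u)$ to $(i,u')$ whenever $uu'$ is an edge of $H$.

This graph is connected and has $O(q)$ edges. Every column $y$ has a path of length three to every row $x$ through the edge $**$. It has one that avoids this edge exactly when $F(x,y)=1$.

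Next we reduce the degrees. Let $\lambda$ be the logarithm of the maximum degree, rounded up. Replace every node by a *backward* and a *forward* binary tree, with their roots joined by an edge. The backward tree has one leaf for each edge to the preceding layer, and the forward tree has one for each edge to the following layer. All these leaves have depth $\lambda$, and a tree that serves no edge consists of its root alone. Reattach each original edge to its two leaves.

Let the leader $\ell_y$ be the backward root of column $y$. The new graph is again layered, with the leaders at height $0$ and the forward roots of the rows at height $d_0=6\lambda+7$. Now subdivide the edge $**$ once. The result has $n_0=O(q\log q)$ nodes. Finally, attach a path $(x,1),\dots,(x,T)$ to the forward root of each row $x$. All degrees are at most three.

A path from $\ell_y$ to the forward root of $x$ has length at least $d_0$. Equality holds exactly when it ascends at every step and avoids the subdivided edge. A path of length $d_0+1$ always exists. Therefore
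$$d(\ell_y,(x,t))=d_0+t+1-F(x,y).\tag{1}$$

Given a triangular sequence, list the nodes $(x^a,t)$ in lexicographic order of $(t,a)$, and let $(x^a,t)$ use coordinate $y^a$. By (1), this is a PMI sequence, which proves the lower bound.

Conversely, restrict any PMI sequence to the nodes $(x,t)$ with one fixed $t$. Each of them except the last has value $d_0+t$ in the coordinate it uses, while the later ones have value $d_0+t+1$ there. They give a triangular sequence, so the restriction has at most $\operatorname{tri}(F)+1$ nodes. ∎

Recall that ETH [15] rules out deciding 3-SAT on $s$ variables in $2^{o(s)}$ time.

**Theorem III.3.** *Fix $\varepsilon\in(0,1)$. The following hold for connected networks of maximum degree three.*

*(i) Let $\mu\in(0,1)$ be rational. Unless P = NP, no polynomial-time algorithm approximates $\delta$ within $\min(m,n/m)^{1-\varepsilon}$ on networks with $n^\mu/2\le m\le n^\mu$.*

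*(ii) There is a constant $C=C(\varepsilon)$ such that, under ETH, no polynomial-time algorithm approximates $\delta$ within $m^{1-\varepsilon}$ on networks with $m\le(\log n)^C$.*

*Proof:* For a small $\beta$ chosen below, apply Lemma III.2 with $p=\lceil1/\beta\rceil$, so that $h\le q^\beta$. We may assume that $h$ is large. If $\alpha\ge h^{1-\beta}$, then $\delta\ge Tq^{1-\beta}$. If $\alpha\le h^\beta$, then $\delta=O(q^\beta(q+T))$. The ratio of these two bounds is
$$\Omega\big(q^{-2\beta}\min(q,T)\big).\tag{2}$$

(i) Put $\nu=(1-\mu)/\mu$ and $T=\lceil q^\nu\rceil$. Then $m=q$ and $q^{1/\mu}\le n\le(1+o(1))q^{1/\mu}$. So $m$ lies in the required range, and $\min(m,n/m)=\Theta(\min(q,T))$. If $2\beta<\varepsilon\min(1,\nu)$, then (2) exceeds $\min(m,n/m)^{1-\varepsilon}$ for large $h$. An algorithm with this ratio would distinguish the two cases.

(ii) Take $2\beta<\varepsilon$. The reduction from a 3-SAT formula on $s$ variables gives $q\le s^{C_0}$ for some $C_0=C_0(\varepsilon)$. Choose $T=2^{\lceil\sqrt s\rceil}$, which exceeds $q$ for large $s$. Then $m\le(\log n)^{2C_0}$, and (2) exceeds $m^{1-\varepsilon}$. Since $n=2^{O(\sqrt s)}$, a polynomial-time algorithm would decide the formula in $2^{O(\sqrt s)}$ time. ∎

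**Remark III.4.** In terms of $n$ alone, Fact II.1 gives the ratio $\sqrt n$. Taking $\mu=1/2$ shows that $n^{1/2-\varepsilon}$ is NP-hard to achieve.

## IV. Exact Ratio of the Greedy Algorithm

In this section, we analyze [1, Algorithm 2]. It starts with the set of distinct distance-to-leaders vectors and proceeds in rounds. In each round, $X_j$ is the set of remaining vectors with the smallest $j$th entry. The algorithm chooses a coordinate $j$ minimizing $|X_j|$, appends one vector of $X_j$ to its output, and removes all of $X_j$. We call a node removed once its vector is removed.

**Lemma IV.1.** *If the algorithm runs for $t$ rounds and chooses coordinate $j$ in $t_j$ of them, then $r_j\le2t-t_j$.*

*Proof:* Fix $j$. For a node set $S$ inducing a connected subgraph $G[S]$, define $\phi(S)$ as follows. If $\ell_j\in S$, it is one plus the largest distance from $\ell_j$ within $G[S]$. Otherwise, it is one plus the diameter of $G[S]$. If two disjoint such sets are joined by an edge, then
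$$\phi(S\cup S')\le\phi(S)+\phi(S').\tag{3}$$
Let $\Phi$ be the sum of $\phi$ over the components induced by the removed nodes. It starts at $0$ and ends at $r_j$.

Suppose that a round removes the remaining nodes at distance $x$ from $\ell_i$. If $x=0$, it adds a single node, for which $\phi=1$. If $x>0$, the ball of radius $x-1$ about $\ell_i$ has already been removed and lies in one component $S$. Every newly removed node has a neighbor in $S$. Adding these nodes increases $\phi(S)$ by at most two, and by at most one if $i=j$. By (3), merging adjacent sets causes no further increase. Summing over the rounds proves the lemma. ∎

**Theorem IV.2.** *On every connected network with $m$ leaders, the greedy algorithm returns at least $\delta/(2m-1)$ vectors. Conversely, for every $m\ge2$ and every integer $R\ge4m$, there is a connected network with $m$ leaders and $\delta\ge(2m-1)R$ on which it returns at most $R+O(m^3)$ vectors, however ties are broken. Hence the supremum of its approximation ratio is $2m-1$.*

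*Proof:* Fact II.1 and Lemma IV.1 give $\delta\le\sum_j(2t-t_j)=(2m-1)t$.

For the construction, put $q=2m-1$. Start with a clique on $o_1,\dots,o_m$, let $\ell_m=o_m$, and add the following paths:

- for each $j<m$, an *arm* $\ell_j=a_{j,0},a_{j,1},\dots,a_{j,R}=o_j$;
- for each $j\le m$, a *tail* $o_j=u_{j,0},u_{j,1},\dots,u_{j,R}$;
- for each $j<m$ and $0\le i<q$, a pendant path of length $q-i$ at $a_{j,i}$.

To obtain a PMI sequence, first list $a_{j,0},\dots,a_{j,R-1}$ for $j=1,\dots,m-1$, using coordinate $j$. Then list the nodes $u_{j,x}$ in lexicographic order of $(x,j)$, again using coordinate $j$. The first part is valid because all listed nodes outside $\{a_{j,0},\dots,a_{j,R-1}\}$ are at distance at least $R$ from $\ell_j$. The second part is valid because distances increase along the tails and $d(\ell_j,u_{i,x})=d(\ell_j,u_{j,x})+1$ for $i\ne j$. Thus $\delta\ge(2m-1)R$.

For $j<m$, let $Y_j$ be the set of nodes at distance $q$ from $\ell_j$. It consists of $a_{j,q}$ and the ends of the $q$ pendant paths on arm $j$. Their distances from $\ell_m$ are $R+1+q-2i$ for $0\le i\le q$. So $Y_j$ has $2m$ distinct vectors, and all its nodes are farther than $R-q$ from $\ell_m$.

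Call a round *early* if, when it starts, some node within distance $R-q$ of $\ell_m$ remains. In an early round, $X_m$ contains at most one vector from each arm and each tail, and none from the pendant paths. Hence $|X_m|\le2m-1$.

We claim that all the sets $Y_j$ stay intact during the early rounds. Suppose that they are intact when such a round starts. Choosing coordinate $m$ does not touch them. If the round chooses $i<m$, then the smallest remaining $i$th entry is at most $q$. It cannot equal $q$, since that would give $|X_i|=2m>|X_m|$. So the round removes nodes at distance less than $q$ from $\ell_i$, and none of these belongs to any $Y_j$. This proves the claim.

It follows that there are at most $(R-q+1)+(m-1)q$ early rounds. Afterwards, at most $q+1$ nodes remain on each arm and tail, and at most $mq^2$ remain on the pendant paths. The total number of rounds is at most $R+O(m^3)$. ∎

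**Remark IV.3.** For large $R$, these networks contradict the factor $m$ in [1, Prop. IV.1]. For $m=2$, they are trees. The proof in [1] asserts that $n$ distinct vectors take at least $n/m$ values in some coordinate, whereas the pigeonhole principle gives only $n^{1/m}$. The factor $n/m$ in that proposition is correct: while any leader remains, each round removes just one vector, so there are at least $m$ rounds.

## V. Near-Linear Time Approximation Scheme for Few Leaders

In this section, we show that the lower bounds disappear when $m$ is small. We first restate the problem in a form that allows recursion on the number of coordinates.

### A. Monotone Lattice Paths

**Definition** (*Path instance*). A path instance consists of a set $J$ of $k$ coordinates, a box $Q=[a,b]\subset\mathbb Z^J$, and functions $\sigma_j:Q\to\{0,1\}$ for $j\in J$. Each $\sigma_j$ is nonincreasing in every coordinate other than $j$. A *path* is a succession of steps $c\to c+e_j$ in $Q$. Such a step earns the reward $\sigma_j(c)$, and the *score* of the path is its total reward. A path from $a$ to $b$ is *full*.

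We write $\operatorname{opt}$ for the largest score, $\|Q\|=\Sigma(b-a)$ for the size of the box, and $Q_A$ for its projection onto $A\subseteq J$. Every path extends to a full path. The next lemma restates the recurrence of [1].

**Lemma V.1.** *Let $Q=[0,(r_1,\dots,r_m)]$. Let $\sigma_j(c)=1$ exactly when some node $v$, called a witness, has $D_v\ge c$ and $[D_v]_j=c_j$. Then the witnesses of the rewarded steps of any path form a PMI sequence, and $\operatorname{opt}=\delta$.*

*Proof:* After a step from $c$ in direction $j$, all later witnesses have $j$th entry greater than $c_j$. This proves the first assertion. Conversely, given a PMI sequence of length $t$, put $c^i=\min(\mathcal D_i,\dots,\mathcal D_t)$ and $c^{t+1}=(r_1,\dots,r_m)$. Then $\sigma_{\pi(i)}(c^i)=1$ and $c^i+e_{\pi(i)}\le c^{i+1}$. So one path contains all these $t$ rewarded steps. ∎

Paths that overlap can be joined at a cost equal to their overlap. For paths $P_1,\dots,P_t$ in $Q=[a,b]$, where $P_i$ runs from $a^i$ to $b^i$, define the *value* of the list to be
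$$\sum_{i\le t}\operatorname{score}(P_i)-\sum_{i<t}\Sigma\,(b^i-a^{i+1})^+ .\tag{4}$$

**Lemma V.2** (Gluing). *Any list of paths can be turned into a full path whose score is at least the value of the list.*

*Proof:* Put $f^i=\min(a^{i+1},\dots,a^t,b)$, and replace every point $c$ of $P_i$ by $\min(c,f^i)$. The new $i$th path starts at $f^{i-1}$ and ends at or below $f^i$. So the new paths lie in order on one full path.

A step of $P_i$ from $c$ in direction $j$ survives if $c_j<f^i_j$. In that case its reward does not decrease, by monotonicity. If it does not survive, some later jump $b^{i'}\to a^{i'+1}$ crosses the interval $[c_j,c_j+1]$ downward in coordinate $j$. Charge the step to the first such crossing. Any two upward steps across this interval are separated by a downward crossing, so no crossing is charged twice. The second sum in (4) counts all downward crossings. ∎

### B. Lanes and the Exchange Argument

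Fix a box $Q=[a,b]$ with rewards as above and numbers $\tau\ge M>0$. Fix also a direction $s\in\mathbb R^J$ with $s_i\ge1/M$ for all $i$. A point $u\in\mathbb R^J$ specifies a *lane*, namely the line $u+ts$. Coordinate $i$ of the lane reaches $c_i$ at time
$$h_i^u(c)=(c_i-u_i)/s_i .$$

For a nonempty proper subset $A\subset J$, we define an instance $\mathcal I(u,A)$ on $Q_A$. In it, the coordinates outside $A$ follow the lane with delay $\tau$. For $c\in Q_A$ and $j\in A$, extend $c$ to a point $\hat c\in Q$ by
$$\hat c_i=\big\lceil u_i+(h^u_j(c)-\tau)s_i\big\rceil\quad\text{truncated to }[a_i,b_i],\qquad i\notin A .$$
The step from $c$ in direction $j$ earns $\sigma_j(\hat c)$ if
$$\max_{i\in A}h_i^u(c)\le h_j^u(c)+\tau,\tag{5}$$
and earns zero otherwise. The added coordinates depend only on $c_j$, and raising another coordinate can only make (5) fail. Hence $\mathcal I(u,A)$ is a path instance.

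**Lemma V.3** (Exchange).

*(i) Suppose that every point $c$ of a path $P$ in $Q$ satisfies $|h_i^u(c)-h_j^u(c)|\le\tau$ for all $i,j$. Then the optimum of $\mathcal I(u,A)$ is at least the reward that $P$ earns in the directions of $A$.*

*(ii) For two lanes $u,u'$, put $\Delta_i=(u_i-u'_i)/s_i$, and suppose that*
$$\min_{i\notin A}\Delta_i-\max_{i\in A}\Delta_i\ge6\tau.\tag{6}$$
*Then any full paths of $\mathcal I(u,A)$ and $\mathcal I(u',J\setminus A)$ can be interleaved into a full path of $Q$ whose score is at least the sum of their scores.*

*Proof:* (i) Project $P$ onto $A$. At a step of $P$ from $c$ in a direction $j\in A$, condition (5) holds and $\hat c\le c$. So the reward does not decrease.

(ii) Choose $r$ with $\Delta_i\le r-3\tau$ on $A$ and $\Delta_i\ge r+3\tau$ off $A$. Put $g_i=h^u_i$ and $g'_i=h_i^{u'}-r$. Since $g'_i-g_i=\Delta_i-r$, we have
$$g'_i\le g_i-3\tau\quad(i\in A),\qquad g_i\le g'_i-3\tau\quad(i\notin A).\tag{7}$$
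Stamp each step of the first path with $\max_{i\in A}g_i$ and each step of the second with $\max_{i\notin A}g'_i$, evaluated where the step starts. Stamps are nondecreasing along each path. Merge the two paths in order of their stamps.

Consider a rewarded step of the first path, in direction $j$, and let $c$ be its starting point in the merged path. By (5), its stamp is at most $g_j(c)+\tau$. Let $i\notin A$. Either $c_i=a_i$, or an earlier step raised coordinate $i$ from $c_i-1$ to $c_i$. In the latter case, comparing stamps gives
$$g'_i(c)\le g_j(c)+\tau+1/s_i\le g_j(c)+2\tau ,$$
so $g_i(c)\le g_j(c)-\tau$ by (7). In both cases $c_i\le\hat c_i$. Thus $\sigma_j(c)\ge\sigma_j(\hat c)=1$. The argument for the second path is symmetric. ∎

The algorithm uses this lemma as follows. It tests lanes by solving instances with fewer coordinates, and then selects any one lane that passes. If that lane is close to the optimal path, the path has been located more precisely. If it is far away, part (ii) already yields a nearly optimal replacement for that stretch of the path.

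### C. The Algorithm

Let $M$ be the least power of two with $M\ge100m^3/\varepsilon$, and put
$$\eta=M^{-3},\qquad \varepsilon_k=9m(k-1)/M\quad(1\le k\le m).$$
Note that $\varepsilon_k\le1$. These parameters stay fixed throughout the recursion.

**Definition** (*Window*). A window is a tuple $(w,y,s,\theta,g)$. Its *width* $w\ge1$ is a power of two, and its *position* is $y\in\eta w\mathbb Z^J$. The vectors $s,\theta\in\eta\mathbb Z^J\cap[0,1]^J$ satisfy $\Sigma s=1$. The integer $g\ge0$ is its *generation*.

A window is a guess about an optimal path during the time interval $[\Sigma y,\Sigma y+w]$. The guess is that the path starts near $y$, moves with velocity near $s$, and earns reward in direction $j$ at a rate near $\theta_j$.

---

**Algorithm 1** `Solve`, for an instance with $k\le m$ coordinates, translated so that $Q=[0,b]$, with $N=\|Q\|$.

1. If $k=1$ or $N=0$, return the only full path.
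2. Let $w_0$ be the largest power of two not exceeding $\max(1,N/M)$. Queue all windows of width $w_0$ and generation $0$ with position in $[0,N]^J$.
3. Process each queued window $(w,y,s,\theta,g)$ as follows.
   - **(a)** If $w<M^3$, record every one-step path in $Q$ whose start $c$ has $\|c-y\|_\infty\le2w$, with label $\Sigma c$. Go to the next window.
   - **(b)** *Restart.* If $g+1<M^7$, queue all windows of width $\eta w$ and generation $g+1$ whose position $y'$ has $\|y'-y\|_\infty\le2w$.
   - **(c)** Put $Q'=Q\cap[\,y-\frac wM\mathbf 1,\;y+ws+\frac{2w}M\mathbf 1\,]$. If $Q'$ is empty, go to the next window.
   - **(d)** If some $s_j<1/M$, fix one such coordinate at its least value in $Q'$ and call `Solve` on the other coordinates of $Q'$. Append the steps in direction $j$, record this full path of $Q'$ with label $\Sigma y$, and go to the next window.
   - **(e)** Put $\tau=8M\eta w$. Take as lanes all $u\in\eta w\mathbb Z^J$ with $\Sigma u=\Sigma y$ and $\|u-y\|_\infty\le2w/M$. Using the box $Q'$, compute $P(u,A)=$ `Solve`$(\mathcal I(u,A))$ for every lane $u$ and every nonempty proper $A\subset J$.
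   - **(f)** Whenever $u,u',A$ satisfy (6), record the interleaving of $P(u,A)$ and $P(u',J\setminus A)$, with label $\Sigma y$.
   - **(g)** *Halve.* A lane $u$ *passes* if, for every $A$, the score of $P(u,A)$ in $\mathcal I(u,A)$ is at least
   $$\sum_{j\in A}(\theta_j-3\eta)w-\varepsilon_{k-1}\|Q'_A\|.\tag{8}$$
   If any lane passes, choose one such lane $\hat u$. Queue $(w/2,\hat u,s,\theta,g)$ and $(w/2,\hat u+ws/2,s,\theta,g)$.
4. Sort the recorded paths by label. Find a sublist of maximum value (4), and return the full path given by Lemma V.2.

---

After step 3(a), $\eta w$ is a positive integer. Hence $Q'$ has integer corners and $\tau\ge M$. Also,
$$\|Q'\|\le w+3kw/M.\tag{9}$$

### D. Analysis

We prove by induction on $k$ that `Solve` returns a path of score at least
$$\operatorname{opt}-\varepsilon_kN.\tag{10}$$
This is clear if $k=1$ or $N=0$. Let $k\ge2$ and $N\ge1$, and assume (10) for fewer coordinates.

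Fix an optimal full path $c(0),\dots,c(N)$, so that $\Sigma c(t)=t$. Let $z_j(t)$ be the reward it earns in direction $j$ during its first $t$ steps, and put $Z(t)=(c(t),z(t))$. For a time interval $I=[t_0,t_0+w]$, let $z(I)$ be the total reward earned during $I$, and define the mean slope
$$\xi_I=\big(Z(t_0+w)-Z(t_0)\big)/w .$$

Consider a window whose interval $I=[t_0,t_0+w]$ lies in $[0,N]$, where $t_0=\Sigma y$ is a multiple of $w$. Call it *located* if $\|c(t_0)-y\|_\infty\le w/M$. Call it *steady* if
$$\|Z(t_0+t)-Z(t_0)-t(s,\theta)\|_\infty\le3\eta w\qquad(t=0,\dots,w).\tag{11}$$

We use an elementary rounding fact. If $\Sigma x$ is a multiple of $\kappa$, then the entries of $x$ can be rounded up or down to multiples of $\kappa$ without changing their sum.

**Lemma V.4.** *Suppose that a queued window of width $w\ge M^3$ is located and steady. Then $Q'$ contains the optimal path during $I$, and at least one of the following holds.*

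*(i) The algorithm records a full path of $Q'$ with label $t_0$ and score at least $z(I)-2w/M-\varepsilon_{k-1}\|Q'\|$.*

*(ii) Step 3(g) queues two located windows, whose intervals are the halves of $I$.*

*Proof:* The containment follows from (11), the monotonicity of the path, and $3\eta\le1/M$.

Suppose that step 3(d) applies with coordinate $j$. During $I$, the optimal path takes at most $w/M+3\eta w\le2w/M$ steps in direction $j$. Lowering that coordinate preserves all other rewards. The induction hypothesis then gives (i).

Otherwise, round $c(t_0)$ to $u^*\in\eta w\mathbb Z^J$, keeping its sum. Then $u^*$ is one of the lanes in step 3(e), and
$$\|c(t_0+t)-u^*-ts\|_\infty\le4\eta w\qquad(t=0,\dots,w).\tag{12}$$
Hence every $h_i^{u^*}(c(t_0+t))$ is within $4M\eta w=\tau/2$ of $t$. By Lemma V.3(i), (11), and the induction hypothesis, $u^*$ passes. So the algorithm chooses some passing lane $\hat u$.

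First suppose that $\|\hat u-u^*\|_\infty\le6k\tau$. By (12), the positions of the two new windows have error at most
$$6k\tau+4\eta w=\frac{(48kM+4)w}{M^3}\le\frac{w/2}{M},$$
since $M\ge100k$. This gives (ii).

Now suppose that $\|\hat u-u^*\|_\infty>6k\tau$, and put $\Delta_i=(u_i^*-\hat u_i)/s_i$. Some $|\Delta_i|$ exceeds $6k\tau$, while $\sum_is_i\Delta_i=0$. So the range of the $\Delta_i$ exceeds $6k\tau$, and two consecutive values in sorted order differ by more than $6\tau$. Let $A$ be the set of coordinates below this gap. Then (6) holds, and step 3(f) records the interleaving of $P(u^*,A)$ and $P(\hat u,J\setminus A)$. Both lanes pass. By Lemma V.3(ii), (8), and (11), the recorded score is at least
$$\sum_{j\in J}(\theta_j-3\eta)w-\varepsilon_{k-1}\|Q'\|\;\ge\;z(I)-6k\eta w-\varepsilon_{k-1}\|Q'\| .$$
Since $6k\eta\le2/M$, this gives (i). ∎

We now select a forest of located windows. Let $I=[t_0,t_0+w]\subseteq[0,N]$, where $w$ is a power of two dividing $t_0$. A *fresh* window for $I$ is obtained by rounding $c(t_0)$ to $y$ and $\xi_I$ to $(s,\theta)$, keeping $\Sigma y=t_0$ and $\Sigma s=1$. It is located, and $\|(s,\theta)-\xi_I\|_\infty\le\eta$.

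The roots are fresh windows of generation $0$ for the intervals $[iw_0,(i+1)w_0]\subseteq[0,N]$. They miss at most $N/M$ steps. A selected window is treated by the first of the following rules that applies.

1. If its generation is $M^7$, it is *abandoned*.
2. If $w<M^3$, it is a *small leaf*.
3. If it is not steady, split its interval into $1/\eta$ equal pieces. Its children are fresh windows of the next generation for these pieces.
4. If Lemma V.4(i) holds, it is a *large leaf*.
5. Otherwise, its children are the two windows of Lemma V.4(ii).

The positions in rule 3 are within $w+w/M+\eta^2w\le2w$ of $y$. Hence every selected window that is not abandoned is queued by the algorithm.

**Lemma V.5.** *The abandoned windows have total width at most $2N/M$.*

*Proof:* Let $W_g$ be the total width of the fresh windows of generation $g$. Their intervals share no steps, and each lies in the interval of a fresh window of the previous generation if $g\ge1$. So $W_g$ is nonincreasing. Put
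$$\Psi_g=\sum_R\ \sum_{t:\,[t,t+1]\subseteq R}\|Z(t+1)-Z(t)-\xi_R\|_2^2 ,$$
where $R$ ranges over these intervals. Each increment of $Z$ has squared norm at most two, so $\Psi_0\le2N$.

Suppose that rule 3 is applied to a window of width $w$. Its pair $(s,\theta)$ comes from a fresh window of the same generation, possibly itself, with interval $R$. Take a time $t$ that violates (11). Rounding $t$ down to a multiple of $\eta w$ changes the left side of (11) by at most $\eta w$. Replacing $(s,\theta)$ by $\xi_R$ changes it by at most another $\eta w$. So the $1/\eta$ pieces $I'$ satisfy
$$\sum_{I'}\eta w\,\|\xi_{I'}-\xi_R\|_2>\eta w .$$
By the Cauchy–Schwarz inequality,
$$\sum_{I'}\eta w\,\|\xi_{I'}-\xi_R\|_2^2>\eta^2w .$$

On each piece $I'$, the sum of squared deviations of the increments from $\xi_R$ equals their sum of squared deviations from $\xi_{I'}$, plus $\eta w\|\xi_{I'}-\xi_R\|_2^2$. Adding over all pieces gives
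$$\Psi_g\ge\Psi_{g+1}+\eta^2W_{g+1}.$$
Summing over $g<M^7$ yields $2N\ge\eta^2M^7\,W_{M^7}=M\,W_{M^7}$. ∎

We can now complete the induction and bound the running time.

**Theorem V.6.** *Let $0<\varepsilon\le1/2$. Given the distance-to-leaders vectors of a connected network with $n\ge4$ nodes and $m$ leaders, a PMI sequence of length at least $(1-\varepsilon)\delta$ can be computed deterministically in $n(\log n)^{(m/\varepsilon)^{O(1)}}$ time.*

*Proof:* List the leaves of the forest in time order. For a small leaf, take the steps of the optimal path in its interval, all of which are recorded in step 3(a). For a large leaf, take the path from Lemma V.4(i). The labels increase strictly, so this is one of the sublists considered in step 4.

Each chosen path starts at or below, and ends at or above, the corresponding stretch of the optimal path. The total excess at its two ends is $\|Q'\|-w$ for a large leaf and zero for a single step. The overlap term in (4) is at most the sum of these excesses. By (9), a large leaf therefore contributes at least
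$$z(I)-\frac{2w}M-\varepsilon_{k-1}\|Q'\|-(\|Q'\|-w)\;\ge\;z(I)-\varepsilon_{k-1}w-\frac{(6k+2)w}{M}$$
to the value. By Lemma V.5, the leaves cover all but $3N/M$ steps. The value of the list is thus at least
$$\operatorname{opt}-\varepsilon_{k-1}N-(6k+5)N/M\;\ge\;\operatorname{opt}-\varepsilon_kN ,$$
since $6k+5\le9m$ for $2\le k\le m$. By Lemma V.2, this proves (10).

For the instance of Lemma V.1, Fact II.1 gives $N=\sum_jr_j\le m\delta$. The loss is at most $9m^3\delta/M\le\varepsilon\delta$, and the witnesses form the required sequence.

For the running time, let $\Lambda$ stand for any factor of the form $(\log n)^{(m/\varepsilon)^{O(1)}}$. Evaluating a reward of the original instance, and finding its witness, is an orthogonal range query. It takes time $\Lambda$ after $n\Lambda$ preprocessing [14]. A reward in a recursive instance needs at most one such query and $m^{O(1)}$ arithmetic operations. Every recursive box has size at most $mn$.

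Consider one call with size $N\ge1$. There are $M^{O(m)}$ initial windows. A restart has $M^{O(m)}$ outcomes, and a halving has two. A window of width $w$ arises through at most $\log N$ moves. Fewer than $M^7$ of these are restarts, and at most $\log(N/w)$ are halvings. So the number of queued windows of width $w$ is at most
$$\frac Nw\big(M^{O(m)}\log(4N)\big)^{M^7+1}\le\frac Nw\,\Lambda .$$
Each makes $M^{O(m)}$ recursive calls of size at most $2w$ and records $M^{O(m)}$ paths of length at most $2w$. Summing over the widths, both the number and the total size of these calls and paths are at most $N\Lambda$.

Step 4 is a dynamic program over the sorted paths. Let $\operatorname{val}(P)$ be the best value of a sublist ending in $P$, and let $a^P,b^P$ be the endpoints of $P$. Then
$$\operatorname{val}(P)=\operatorname{score}(P)+\max\Big(0,\ \max_{P'\text{ earlier}}\big[\operatorname{val}(P')-\Sigma(b^{P'}-a^P)^+\big]\Big).$$
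Fix the set $A$ of coordinates in which $b^{P'}$ exceeds $a^P$. The inner maximum then reduces to maximizing $\operatorname{val}(P')-\sum_{j\in A}b_j^{P'}$ over an orthant. With one range tree for each of the $2^k$ sets $A$, each path is processed in time $\Lambda$.

A call therefore takes $N\Lambda$ time apart from its recursive calls, whose number and total size are at most $N\Lambda$. The recursion has depth at most $m$, and $\Lambda^m$ has the same form as $\Lambda$. ∎

Computing the vectors by breadth-first search adds $O(m|E|)$ time.

**Corollary V.7.** *There is an absolute constant $c>0$ such that the following hold for connected networks.*

*(i) For fixed $\varepsilon>0$ and $m\le(\log n)^c$, a PMI sequence of length at least $(1-\varepsilon)\delta$ can be computed from the distance-to-leaders vectors in $n^{1+o(1)}$ time.*

*(ii) For arbitrary $m$, one can approximate $\delta$ within $O(1+m/(\log n)^c)$ in polynomial time.*

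*Proof:* For (i), choose $c$ so small that the exponent of $\log n$ in Theorem V.6 is $O_\varepsilon(\sqrt{\log n})$.

For (ii), split the leaders into $K=O(1+m/(\log n)^c)$ groups of size at most $(\log n)^c$. In a longest PMI sequence, at least $\delta/K$ nodes use coordinates from one group. They form a PMI sequence for that group alone. Conversely, a PMI sequence for a group is also one for all the leaders. Apply (i) to each group with $\varepsilon=1/2$, and keep the longest result. ∎

**Remark V.8.** Since $(\log n)^x\le2^{x^2+(\log\log n)^2}$, the time in Theorem V.6 is also at most $2^{(m/\varepsilon)^{O(1)}}n^{1+o(1)}$. Its dependence on $m$ and $\varepsilon$ is very large. Algorithm 1 shows how far the lower bounds can extend, and we do not propose it for practical use.

## VI. Conclusion

The factor $\min(m,n/m)$ for the distance-based bound cannot be improved to any smaller fixed power in polynomial time unless P = NP, even at maximum degree three. The greedy algorithm of [1] has worst-case ratio exactly $2m-1$. With a fixed number of leaders, any fixed accuracy is attainable in near-linear time. Under ETH, the change between these two behaviors occurs between $(\log n)^c$ and $(\log n)^C$ leaders.

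We have not determined the critical exponent between $c$ and $C$. It also remains open whether a ratio independent of $m$ can be achieved in $2^{O(m)}n^{O(1)}$ time.

## References

[1] M. Shabbir, W. Abbas, A. Y. Yazıcıoğlu, and X. Koutsoukos, "Computation of the distance-based bound on strong structural controllability in networks," *IEEE Trans. Autom. Control*, vol. 68, no. 3, pp. 1768–1775, 2023. Statements and numbering are cited from arXiv:1909.03565.

[2] A. Y. Yazıcıoğlu, W. Abbas, and M. Egerstedt, "Graph distances and controllability of networks," *IEEE Trans. Autom. Control*, vol. 61, no. 12, pp. 4125–4130, 2016.

[3] Y. Yazıcıoğlu, M. Shabbir, W. Abbas, and X. Koutsoukos, "Strong structural controllability of networks: Comparison of bounds using distances and zero forcing," *Automatica*, vol. 146, 110562, 2022.

[4] W. Abbas, M. Shabbir, H. Jaleel, and X. Koutsoukos, "Improving network robustness through edge augmentation while preserving strong structural controllability," in *Proc. American Control Conference*, 2020. arXiv:2003.05490.

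[5] H. Mayeda and T. Yamada, "Strong structural controllability," *SIAM J. Control Optim.*, vol. 17, pp. 123–138, 1979.

[6] N. Monshizadeh, S. Zhang, and M. K. Camlibel, "Zero forcing sets and controllability of dynamical systems defined on graphs," *IEEE Trans. Autom. Control*, vol. 59, pp. 2562–2567, 2014.

[7] L. Ballotta et al., "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787, 2026.

[8] A. Olshevsky, "Minimal controllability problems," *IEEE Trans. Control Netw. Syst.*, vol. 1, no. 3, pp. 249–258, 2014.

[9] J. Håstad, "Clique is hard to approximate within $n^{1-\varepsilon}$," *Acta Math.*, vol. 182, pp. 105–142, 1999.

[10] D. Zuckerman, "Linear degree extractors and the inapproximability of max clique and chromatic number," *Theory of Computing*, vol. 3, pp. 103–128, 2007.

[11] P. Chalermsook, B. Laekhanukit, and D. Nanongkai, "Graph products revisited: Tight approximation hardness of induced matching, poset dimension and more," in *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2013.

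[12] X. Mao and A. Rubinstein, "Approximation schemes for edit distance and LCS in quasi-strongly subquadratic time," arXiv:2603.29702, 2026.

[13] G. Myers and W. Miller, "Chaining multiple-alignment fragments in sub-quadratic time," in *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 1995.

[14] M. de Berg, O. Cheong, M. van Kreveld, and M. Overmars, *Computational Geometry: Algorithms and Applications*, 3rd ed. Springer, 2008, ch. 5.

[15] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Comput. Syst. Sci.*, vol. 62, no. 2, pp. 367–375, 2001.
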